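# A Nearly Tight Lower Bound on Module Size in the General Theory of Stable Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

The module theorem by Babb and Lee reduces the stability of a first-order formula to the stability of its modules. We ask how small the modules can become if the formula may be rewritten and auxiliary predicates may be added. For every bound on the arity of the auxiliary predicates, we exhibit a one-rule disjunctive program, with conditional literals and input predicates of larger arity, for which almost nothing can be gained. On a large finite universe where the program has $w$ ground output atoms, every decomposition into polynomially many modules of bounded length, with a suitably bounded number of auxiliary atoms, must on some input minimize $w-O(w(\log\log w)^2/\log w)$ atoms within one module. The bound is unconditional and allows arbitrary built-in predicates. It is nearly tight, since a rewriting with built-in predicates saves $\Omega(w/\log w)$ atoms. It also applies to splitting by arguments and to incremental assembly.

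## 1 Introduction

The module theorem of Babb and Lee (2012) allows one to check the stability of a model one module at a time. It unifies the module theorem for ground programs (Janhunen et al. 2009) and the symmetric splitting theorem (Ferraris et al. 2009). A check on $w$ atoms involves $2^w$ subsets, so the benefit depends on the size of the largest module.

Later work provides more ways to obtain modules. One may hide auxiliary predicates (Harrison and Lierler 2016), divide the atoms of a predicate according to their arguments (Fandinno and Lierler 2023), or generate modules from parameters (Fandinno et al. 2026). This raises the question whether some extension of the module theorem, combined with rewriting, could always make the largest module substantially smaller, for instance half as large.

The lower bounds known to us do not settle this. The coNP-completeness of minimal model checking (Cadoli 1992) is a conditional obstacle to removing recursion, but does not address halving it. The bound of Lifschitz and Razborov (2006) is conditional and excludes auxiliary atoms. The hierarchy theorems of Ajtai (1983) and Otto (1995) do not allow an additional block of hidden predicates as large as the predicates being counted. Hidden predicates are the essential difficulty: for nondisjunctive programs on finite structures, they remove recursion altogether (Asuncion et al. 2012).

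We show that for disjunctive programs the answer is negative, even when the hidden atoms outnumber the output atoms by any polynomial factor chosen in advance. For the programs we exhibit, the best possible saving is $w/(\log w)^{1+o(1)}$ atoms out of $w$. The proof removes the hidden predicates by combining many independent instances, and then adapts the method of Rossman (2008) and Amano (2010) to the approximate check that remains.

Section 2 recalls modules and the facts about circuits that we need. Section 3 defines decompositions, and Section 4 presents the lower bound. Section 5 gives the rewriting that nearly attains it, and Section 6 treats incremental theories. Proofs are in the appendix.

## 2 Preliminaries

### *2.1 Review: First-Order Modules*

Following Ferraris et al. (2011), $\mathrm{SM}[F;\mathbf p]$ stands for
$$F\wedge\neg\exists\mathbf u(\mathbf u<\mathbf p\wedge F^*(\mathbf u)).$$
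Here $\le$ is componentwise inclusion and $<$ is its strict part. The operation $^*$ replaces $p_i(\mathbf t)$ with $u_i(\mathbf t)$, leaves other atomic formulas unchanged, commutes with $\wedge,\vee,\forall,\exists$, and turns $G\to H$ into $(G^*\to H^*)\wedge(G\to H)$. We read $\neg G$ as $G\to\bot$. When $\mathbf u\le\mathbf p$, formula $(\neg G)^*$ is equivalent to $\neg G$.

An occurrence is *positive* if it lies in an even number of antecedents, and *strictly positive* if it lies in none. A formula is *negative on* $\mathbf p$ if no member of $\mathbf p$ occurs in it strictly positively. The graph $\mathrm{DG}[F;\mathbf p]$ on $\mathbf p$ has an edge from $p$ to $q$ if, for some strictly positive subformula $G\to H$ of $F$, $p$ is strictly positive in $H$, and $q$ has a positive occurrence in $G$ outside all subformulas of $G$ that are negative on $\mathbf p$.

A *module* $\mathbf F=(F,\mathcal I,\mathcal O)$ is a sentence with disjoint lists of input and output predicates. Its stable models are the models of $\mathrm{SM}[F;\mathcal O]$, written $\mathrm{SM}[\mathbf F]$. Modules $(F_1\wedge H,\mathcal I_1,\mathcal O_1)$ and $(F_2\wedge H,\mathcal I_2,\mathcal O_2)$ are *joinable* if

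- $\mathcal O_1$ and $\mathcal O_2$ are disjoint,
- no strongly connected component of $\mathrm{DG}[F_1\wedge F_2\wedge H;\mathcal O_1\cup\mathcal O_2]$ meets both, and
- $F_1$ is negative on $\mathcal O_2$ and $F_2$ is negative on $\mathcal O_1$.

Their *join* has the sentence $F_1\wedge F_2\wedge H$, the outputs $\mathcal O_1\cup\mathcal O_2$, and the remaining predicates as inputs.

*Theorem 1* (*Module Theorem, (Babb and Lee 2012)*)
For joinable modules, $\mathrm{SM}[\mathbf F_1\sqcup\mathbf F_2]$ is equivalent to $\mathrm{SM}[\mathbf F_1]\wedge\mathrm{SM}[\mathbf F_2]$.

### *2.2 Review: Circuits of Bounded Depth*

We work on the universe $[n]=\{1,\dots,n\}$, with $n$ sufficiently large, and $\log$ has base 2. A constant of the signature is *fixed* (built-in) if its interpretation on each $[n]$ is prescribed, in an arbitrary way.

Circuits are built from literals and truth values by AND and OR gates of unbounded fan-in. They are *small* if they have depth at most $d$ and at most $n^d$ wires, for a constant $d$ independent of $n$. We use three known facts.

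**(C1)** A first-order sentence of bounded length, whose object and function constants are fixed, is evaluated on $[n]$ by a small circuit that reads the truth values of ground atoms. Conversely, every sequence of small circuits reading the ground atoms of finitely many predicates is defined by one first-order sentence with additional fixed predicates (Gurevich and Lewis 1984; Immerman 1987).

**(C2)** For $j\le(\log n)^4$, a small circuit decides whether at least $j$ of $n^{O(1)}$ given bits equal 1 (Fagin et al. 1985; Denenberg et al. 1986).

**(C3)** There is $\lambda=(\log n)^{O(1)}$, with $\lambda\ge 1$ and depending only on $n$ and $d$, that has the following property. Independently leave each input of a small circuit free with probability $\varepsilon$, and otherwise give it a uniformly random value. For every $j$, the resulting function has decision tree depth at least $j$ with probability at most $(\varepsilon\lambda)^j$.

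Fact (C3) comes from the work of Håstad (2014) and Rossman (2019). It follows from (Harsha et al. 2023, Theorem 1.1) by unfolding the circuit into a formula of polynomial size.

## 3 A Generalization of the Join by Babb and Lee

A lower bound for extensions of Theorem 1 should not depend on a particular joinability condition. We therefore retain only the form of its conclusion.

*Definition 1* (*Test*)
A *test* is a sentence
$$\forall\mathbf u(\mathbf u\le\mathbf\Lambda\to H(\mathbf u)),$$
where $\mathbf u$ is a possibly empty list of predicate variables, $H$ is first-order, and $\mathbf\Lambda$ is a matching list of relations defined by first-order formulas without $\mathbf u$. The *width* of the test in an interpretation is the total number of tuples in the relations $\mathbf\Lambda$.

Formula $\mathrm{SM}[G;\mathcal O]$ is equivalent to the test with $\mathbf\Lambda=\mathcal O$ and $H=G\wedge(G^*(\mathbf u)\to\mathcal O\le\mathbf u)$. Its width is the number of true output atoms. Stability of a sentence relative to an intensionality statement (Fandinno and Lierler 2023) is also a test, in which $\mathbf\Lambda$ selects the true atoms that are declared intensional.

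A first-order sentence is a test of width 0. We call a module *elementary* if its finite stable models are the finite models of a first-order sentence. Such a module can be counted as having width 0.

*Definition 2* (*Decomposition*)
A *decomposition* of a module $\mathbf F$ consists of a constant $d$ and, for each sufficiently large $n$, a set $\Delta_n$ of at most $n^d$ tests, each of length at most $d$. Besides the predicates of $\mathbf F$, the tests may contain fixed constants and *hidden* predicate constants. We require that an interpretation $I$ on $[n]$ be a stable model of $\mathbf F$ iff it has a *certificate*, that is, an extension to the hidden predicates that satisfies all tests in $\Delta_n$.

A join of modules *represents* $\mathbf F$ if, on all large universes $[n]$ and with the fixed constants as prescribed, forgetting the extra symbols in its stable models gives exactly the stable models of $\mathbf F$. By Theorem 1, the modules of such a join form a decomposition, however the join is bracketed.

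*Example 1*
The bracketing can matter. Take
$$\mathbf F_1=(((q\to s)\to p)\to p,\ \{q,s\},\ \{p\}),\quad \mathbf F_2=(p\to q,\ \{p\},\ \{q\}),\quad \mathbf F_3=(\top,\ \emptyset,\ \{s\}).$$
The edge from $p$ to $q$ is absent relative to $\{p,q\}$, because $q\to s$ is negative on that set. It is present relative to $\{p,q,s\}$. Hence $(\mathbf F_1\sqcup\mathbf F_2)\sqcup\mathbf F_3$ is defined and $\mathbf F_1\sqcup(\mathbf F_2\sqcup\mathbf F_3)$ is not, contrary to the third clause of (Babb and Lee 2012, Proposition 1). Theorem 1 is unaffected, and Definition 2 covers the finer splits that repeated joins can give.

## 4 Lower Bound on Module Size

### *4.1 Statement of the Theorem*

For positive integers $m,k,r$, let $D$ be the sentence
$$\forall\mathbf c\Big(\mathit{rule}(\mathbf c)\wedge\bigwedge_{i=1}^m\forall\mathbf x\big(\mathit{body}_i(\mathbf c,\mathbf x)\to p_i(\mathbf x)\big)\ \to\ \bigvee_{i=1}^m\exists\mathbf x\big(\mathit{head}_i(\mathbf c,\mathbf x)\wedge p_i(\mathbf x)\big)\Big),$$
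where $\mathbf c$ has length $r$ and $\mathbf x$ has length $k$. The module $\mathbf D=\mathbf D_{m,k,r}$ has this sentence, the outputs $p_1,\dots,p_m$, and the other predicates as inputs. For $m=k=r=1$, it is the rule

`p(X) : head(C,X) :- rule(C), p(X) : body(C,X).`

On the universe $[n]$, the input describes a disjunctive program without negation over
$$w=mn^k$$
ground atoms, with at most $n^r$ rules. If $D$ holds and $\mathbf u\le\mathbf p$, then $D^*(\mathbf u)$ says that $\mathbf u$ is a model of this program. So $\mathrm{SM}[\mathbf D]$ says that $\mathbf p$ is a minimal model of it. Taken as a single test, it has width at most $w$.

*Theorem 2* (*Lower Bound on Width*)
Let $a\ge k$ be a real number, and let $r>2a+4k$. For every decomposition of $\mathbf D_{m,k,r}$ there is a constant $c$ such that, for all sufficiently large $n$, some stable model on $[n]$ has the following property. In each of its certificates with at most $n^a$ true hidden atoms, some test has width greater than
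$$w-c\,\frac{w(\log\log w)^2}{\log w}.$$

At the level of predicates, the bound is exact.

*Corollary 1* (*Number of Output Predicates*)
Let $a\ge k$ be an integer, and let $r>2a+4k$. Suppose that a join of first-order modules, with hidden predicates of arity at most $a$, represents $\mathbf D_{m,k,r}$. Then some module of the join that is not elementary has an output of arity greater than $k$, or at least $m$ outputs of arity $k$.

For instance, $\mathbf D_{m,1,7}$ is not represented by any join whose modules each have fewer than $m$ outputs, all unary, however many modules and hidden unary predicates are used.

Disjunction is essential here. If every rule of the described program has one head atom, minimality can be certified by an order of derivation, as in (Asuncion et al. 2012). This takes $O(w^2)$ hidden atoms and width 0.

Some limit on hidden atoms is also needed, short of proving $\mathrm{NP}\neq\mathrm{coNP}$. If these classes coincide, then the theorem of Fagin (1974) gives a decomposition of width 0 with hidden predicates of some arity.

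### *4.2 The Hard Inputs*

Let $v$ be an integer with $n/2\le v\le n^{O(1)}$, and put
$$L=\lceil3\log v\rceil,\qquad s_1=\lfloor v/(8L)\rfloor,\qquad s_2=\lceil 3v\ln L/L\rceil .$$

*Lemma 1*
There are sets $A_1,\dots,A_{2v}\subseteq[v]$, each of size at most $L$, such that

(a) for $s\le s_1$, any $s$ of them cover at least $sL/2$ elements, and

(b) any $s_2$ of them cover more than $v-s_2$ elements.

Fix such sets. A *cell* is a pair $(i,\alpha)$ with $i\le 2v$ and $\alpha\in\{0,1\}^{A_i}$. There are at most $4v^4$ cells. An assignment $y\in\{0,1\}^v$ selects the $2v$ cells
$$Z(y)=\{(i,y|_{A_i}) : i\le2v\}.$$
A *table* assigns a bit to each cell. It is *solvable* if, for some $y$, it equals 1 on all of $Z(y)$. A uniformly random table is solvable with probability at most $2^v2^{-2v}=2^{-v}$.

A *$\tau$-disjunction* is an OR of at most $2^\tau$ small circuits. It is a *filter* if it reads one table, accepts every solvable table, and rejects at least half of all tables.

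An input of $\mathbf D$ can describe a list of tables, so that the set of all output atoms is a minimal model iff none of the tables is solvable. Once the hidden atoms are given, the failure of some test is detected by a $\tau$-disjunction, with $\tau$ close to the width. The next two propositions therefore imply Theorem 2.

*Proposition 1* (*Removal of Hidden Atoms*)
Let $\tau\le v\le h$ and $40\lambda h^2\le N\le n^{O(1)}$. Let $(\Psi_z)$ be a family of at most $2^h$ $\tau$-disjunctions, each reading a list of $N$ tables. Suppose that a list has no solvable member iff some $\Psi_z$ rejects it. Then some $\tau$-disjunction is a filter.

*Proposition 2* (*Size of Filters*)
If a $\tau$-disjunction is a filter, then $\tau\ge v-O(v(\log\log v)^2/\log v)$.

Together they say that a long certificate of unsolvability hardly shortens the exhaustive search that follows it. This is an unconditional analogue, for bounded depth, of the nondeterministic strong exponential time hypothesis (Carmosino et al. 2016).

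## 5 Example: A Rewriting That Nearly Attains the Bound

The dependency graph of $\mathbf D$ is complete, so Theorem 1 does not split it. Nevertheless, rewriting does reduce the width.

*Theorem 3* (*Upper Bound on Width*)
For all $m,k,r$ there are $c>0$ and two joinable modules, with fixed predicates and one hidden predicate, whose join represents $\mathbf D_{m,k,r}$. The first module is elementary. For large $n$, every stable model of the second on $[n]$ has at most $w-cw/\log w$ true output atoms, and these are its only true hidden atoms.

The first module guesses a model. The second searches through compressed descriptions of smaller models. The compression omits atoms that can be recovered from a rule supporting them.

Thus, under the hypotheses of Theorem 2, the largest saving in width that a decomposition with at most $n^a$ true hidden atoms can guarantee is $O(w(\log\log w)^2/\log w)$. A saving of $\Omega(w/\log w)$ is achieved with fewer than $w$ hidden atoms.

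## 6 Modules That Cannot Be Incrementally Assembled from Smaller Ones

An incremental theory $\langle B,P[t],Q[t]\rangle$ has the expansions
$$R_j=B\wedge P[1]\wedge\dots\wedge P[j]\wedge Q[j].$$
It is *acyclic* if, for every $j\ge1$, each of these components is negative on the predicates of the earlier ones. Babb and Lee associate a module with each component. Its sentence is a simplification of the component, and its outputs are the predicates that first occur there. Their Propositions 4 and 5 show that, for an acyclic theory and $j\ge1$, the stable models of $R_j$ are the common stable models of these modules.

The number of modules may now grow with the universe. A polynomial number of steps, with the exponent chosen in advance, still does not help.

*Corollary 2* (*Limit of Incremental Assembly*)
Let $b\ge0$ be an integer, and let $r>6k+2b$. Consider an acyclic incremental theory without object or function constants, in which $B$ consists of the choice formulas $\forall\mathbf x(q(\mathbf x)\vee\neg q(\mathbf x))$ for the inputs $q$ of $\mathbf D_{m,k,r}$, and all other predicates have arity at most $k$. Suppose that, for each large $n$, some $R_j$ with $1\le j\le n^b$ has exactly the stable models of $\mathbf D$ on $[n]$, after the extra predicates are forgotten. Then, for all large $n$, a module of that expansion other than the one for $B$ has at least $m$ outputs of arity $k$.

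## 7 Conclusion

The conclusion of the module theorem has a limit that does not depend on how joinability is defined. For the programs $\mathbf D_{m,k,r}$, with hidden atoms bounded as in Theorem 2, no decomposition reduces the worst-case width by a constant fraction. The attainable saving is determined up to a factor of $O((\log\log w)^2)$.

Our argument allows roughly the square root of $n^r$ hidden atoms when $r$ is large, and we leave open how close to $n^r$ this can be taken. It covers count aggregates with constant bounds, which abbreviate first-order formulas, but not aggregates that compare arbitrary cardinalities.

## Appendix A Proofs

### *A.1 Lemmas on Circuits*

For a bit string $x$ and a set $S$ of positions, $x^S$ is $x$ with the bits in $S$ flipped. A position is *sensitive* for $g$ at $x$ if flipping it changes $g(x)$, and $\mathrm{sens}(g,x)$ is the number of such positions. Put
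$$\partial_Sg(x)=\sum_{T\subseteq S}g(x^T)\bmod 2 .$$
This is the coefficient of the monomial $S$ when $T\mapsto g(x^T)$ is written as a multilinear polynomial over $\mathrm{GF}(2)$ in the indicator variables of $T$.

Estimates of the following kind appear in (Tal 2017).

*Lemma 2*
For a small circuit $g$ and uniformly random $x$,

(a) $\Pr[\mathrm{sens}(g,x)\ge\theta]\le2^{1-\theta/(4\lambda)}$, and

(b) $\sum_{|S|=s}\Pr[\partial_Sg(x)=1]\le4(4\lambda)^s$.

*Proof*
Put each position into a set $R$ independently with probability $\varepsilon=1/(4\lambda)$. Let $\delta$ be the decision tree depth of $g$ when the bits outside $R$ are fixed as in $x$. By (C3), $\Pr[\delta\ge j]\le4^{-j}$. Hence $\mathrm E[2^\delta]\le2$ and $\mathrm E[3^\delta]\le4$.

At most $\delta$ positions in $R$ are sensitive at $x$. Averaging over $R$ gives $\mathrm E[(1+\varepsilon)^{\mathrm{sens}(g,x)}]\le2$. Claim (a) follows from Markov's inequality and $1+\varepsilon\ge2^\varepsilon$.

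A tree that queries $X$ and then computes $g_0$ or $g_1$ has the polynomial $g_0+Xg_0+Xg_1$. By induction, a tree of depth $\delta$ has at most $3^\delta$ monomials. So at most $3^\delta$ sets $S\subseteq R$ have $\partial_Sg(x)=1$. A set of size $s$ lies in $R$ with probability $\varepsilon^s$, independently of $x$. Claim (b) follows. ∎

*Lemma 3* (*Paturi et al. 1999*)
If $f$ is a disjunctive normal form whose terms have at most $\delta$ literals, then
$$\Pr[f(x)=0\text{ and }\mathrm{sens}(f,x)\ge\theta]\le2^{-\theta/\delta}.$$

*Proof*
Let $f$ have $j$ variables, and assign them in random order. If a value of the next variable would complete a true term, give it the other value. Otherwise toss a coin.

Consider a zero $x$ of $f$ with at least $\theta$ sensitive variables. Flipping a sensitive variable makes some term true. With probability at least $1/\delta$, the variable comes last in that term, and then the run that produces $x$ needs no coin for it. By convexity, $x$ is produced with probability at least $2^{-j+\theta/\delta}$. These probabilities sum to at most 1. ∎

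The next lemma enumerates the subsets of a set that is itself an input of the circuit.

*Lemma 4*
Let $E,W\le n^{O(1)}$. There is a small circuit that reads a set $\Lambda\subseteq[E]$ and a *code* of length $W+O(W/\log^2n+\log^3n)$, and outputs a set $U\subseteq\Lambda$ and a flag, such that

(a) if $|\Lambda|\le W$, then no code raises the flag;

(b) if no code raises the flag, then every subset of $\Lambda$ is output for some code;

(c) whether $e\in U$ depends only on the code and on $\Lambda\cap[e]$.

*Proof*
Let $\ell=\lceil\log n\rceil^3$ and $\gamma=\lfloor W/\ell\rfloor+1$. A code consists of a $\gamma\times\ell$ bit matrix and cut points $0=e_0\le e_1\le\dots\le e_\gamma\le E$ written in binary. This has the stated length.

For $j\le\ell$, the $j$-th element of $\Lambda\cap(e_{i-1},e_i]$, if it exists, is put into $U$ when entry $(i,j)$ is 1. Nothing else is put into $U$. The flag is raised if each of the $\gamma$ intervals contains at least $\ell$ elements of $\Lambda$. A malformed code gives $U=\emptyset$ and no flag. By (C2), a small circuit does all this.

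Claim (a) holds because $\gamma\ell>W$. If no code raises the flag, then $|\Lambda|<\gamma\ell$. So $\Lambda$ is covered by $\gamma$ intervals containing at most $\ell$ of its elements each, which gives (b). Claim (c) is immediate. ∎

### *A.2 Proof of Lemma 1*

Form each $A_i$ by $L$ independent uniform draws from $[v]$.

Fix $s\le s_1$ indices. Each of their $sL$ draws repeats an earlier one with conditional probability at most $sL/v\le1/8$. So the probability of at least $sL/2$ repetitions is at most
$$2^{sL}8^{-sL/2}=2^{-sL/2}\le v^{-3s/2}.$$
Hence (a) fails with probability at most $\sum_{s\ge1}(2v)^sv^{-3s/2}=o(1)$.

If (b) fails, then some $s_2$ of the sets all miss some $s_2$ elements. This has probability at most
$$\binom{2v}{s_2}\binom v{s_2}\Big(1-\frac{s_2}v\Big)^{s_2L}\le\Big(\frac{2\mathrm ev}{s_2}\Big)^{2s_2}\mathrm e^{-s_2^2L/v}\le L^{2s_2}L^{-3s_2}=o(1).\qquad∎$$

### *A.3 Proof of Proposition 1*

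Assume that no $\tau$-disjunction is a filter. For each list $X$ without solvable members, choose $z(X)$ such that $\Psi_{z(X)}(X)=0$.

Choose $2N$ tables $x_{i,0},x_{i,1}$ $(i\le N)$ and a string $\sigma\in\{0,1\}^N$, all uniformly and independently. Let $X(\sigma)$ be the list $(x_{i,\sigma_i})_{i\le N}$. Call $i$ *critical* if $X(\sigma)$ has a solvable member or $\Psi_{z(X(\sigma))}$ accepts $X(\sigma^{\{i\}})$. We estimate the expected number of critical indices in two ways.

*From below:* Condition on $X(\sigma)$, and suppose that it has no solvable member. In $\Psi_{z(X(\sigma))}$, fix all tables except the $i$-th as in $X(\sigma)$. The result is a $\tau$-disjunction that accepts every solvable table. Since it is not a filter, it accepts more than half of all tables. The unused table $x_{i,1-\sigma_i}$ is still uniform, so $i$ is critical with probability at least $1/2$. The expectation is therefore at least $N/2\ge20\lambda h^2$.

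*From above:* Except with probability $2N2^{-v}$, all $2N$ tables are unsolvable. Fix such tables. Each bit of $X(\sigma)$ is a constant or a literal in $\sigma$. So the functions $f_z(\sigma)=\Psi_z(X(\sigma))$ are $\tau$-disjunctions, and together they involve at most $2^{h+\tau}\le4^h$ small circuits. The critical indices are the sensitive positions of $f_{z(X(\sigma))}$ at its zero $\sigma$.

Put each index into a set $R$ independently with probability $1/(4\lambda)$, and reveal $\sigma$ outside $R$. By (C3), except with probability $4^h4^{-2h}$, all the circuits now have decision tree depth less than $2h$. In that case every $f_z$ is a disjunctive normal form with terms of at most $2h$ literals.

Now reveal $\sigma$ on $R$. By Lemma 3, the probability that some $f_z$ has value 0 and at least $4h^2$ sensitive positions in $R$ is at most $2^h2^{-2h}$. So the expected number of critical indices in $R$ is at most $4h^2+2N2^{-h}$.

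Being critical does not depend on $R$. The expected total number of critical indices is thus at most
$$4\lambda(4h^2+2N2^{-h})+2N^22^{-v}=16\lambda h^2+o(1).$$
The two estimates contradict each other. ∎

### *A.4 Proof of Proposition 2*

Let $\Psi$ be a $\tau$-disjunction that is a filter. We may assume that $\tau\le v$. Choose a table $x$ and an assignment $y$ uniformly and independently.

A set $S$ of cells can lie in $Z(y)$ only if its cells have distinct indices $i$, and it then determines $y$ on the union of the corresponding $A_i$. By Lemma 1,
$$\Pr_y[S\subseteq Z(y)]\le\begin{cases}v^{-3|S|/2}&\text{if }|S|\le s_1,\\ 2^{-v/17}&\text{if }|S|\ge s_1,\\ 2^{-(v-s_2)}&\text{if }|S|\ge s_2.\end{cases}\tag{A1}$$

The event $\Psi(x)=0$ has probability at least $1/2$. We divide it into two cases.

*Case 1: $\Psi(x^S)=1$ for some $S\subseteq Z(y)$ with $|S|\le s_2$.* Take an inclusion-minimal such $S$. It is nonempty, $\Psi(x^S)=1$, and every cell of $S$ is sensitive for $\Psi$ at $x^S$. Let $\mu_s$ be the expected number, over $x$, of sets of $s$ cells that have the last two properties. For each fixed $S$, the table $x'=x^S$ is uniform. Hence
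$$\mu_s=\mathrm E_{x'}\Big[\Psi(x')\binom{\mathrm{sens}(\Psi,x')}{s}\Big].$$

If $\Psi(x')=1$, then every cell sensitive for $\Psi$ is sensitive for each circuit of $\Psi$ that accepts $x'$. Put $\theta=\lceil8\lambda v\log v\rceil$. By Lemma 2(a),
$$\Pr[\Psi(x')=1\text{ and }\mathrm{sens}(\Psi,x')\ge\theta]\le2^{v+1-2v\log v}.$$
For $s\le s_2$, there are at most $(4v^4)^{s_2}=2^{O(v\log\log v)}$ sets of $s$ cells. So this event contributes at most 1 to $\mu_s$, and $\mu_s\le2\binom\theta s$. By (A1), Case 1 has probability at most
$$2\sum_{s=1}^{s_1}\big(\theta v^{-3/2}\big)^s+2\Big(\frac{\mathrm e\theta}{s_2}\Big)^{s_2}2^{-v/17}.$$
This is $o(1)$, because $\theta=v(\log v)^{O(1)}$ and $(\mathrm e\theta/s_2)^{s_2}=2^{O(s_2\log\log v)}=2^{o(v)}$.

*Case 2: $\Psi(x^S)=0$ for all $S\subseteq Z(y)$ with $|S|\le s_2$.* As in (Rossman 2008; Amano 2010), we look for a gate that depends on a part of the planted solution of intermediate size.

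For a function $g$ of the table, let $\deg g$ be the degree over $\mathrm{GF}(2)$ of $S\mapsto g(x^S)$ on the subsets of $Z(y)$. Flipping the zero cells of $Z(y)$ makes the table solvable, so some circuit $C$ of $\Psi$ accepts the result. The polynomial of $C$ is thus nonzero. Its coefficients of degree at most $s_2$ vanish by the assumption of this case. Therefore $\deg C>s_2$.

Replace each gate of $C$ with a chain of binary gates. This gives $n^{O(1)}$ gates, independently of $x$ and $y$. The function at each of them has a circuit no larger and no deeper than $C$. Literals have degree at most 1, and the degree of a binary gate is at most the sum of the degrees of its inputs. So the first gate $g$ of degree greater than $s_2$ has degree at most $2s_2$. Consequently
$$\partial_Sg(x)=1\quad\text{for some }S\subseteq Z(y)\text{ with }s_2<|S|\le2s_2.$$

The condition $\partial_Sg(x)=1$ depends only on $x$, and $S\subseteq Z(y)$ depends only on $y$. Sum over all circuits, gates and sets $S$. By Lemma 2(b) and (A1), Case 2 has probability at most
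$$2^\tau\,n^{O(1)}\,(4\lambda)^{2s_2}\,2^{-(v-s_2)}.$$

This must be at least $1/2-o(1)$. Hence $\tau\ge v-s_2-2s_2\log(4\lambda)-O(\log n)$. It remains to note that $s_2=O(v\log\log v/\log v)$ and $\log(4\lambda)=O(\log\log v)$. ∎

### *A.5 Proof of Theorem 2*

Fix a large $n$ and an integer $W\le w$. Suppose that every stable model on $[n]$ has a certificate with at most $n^a$ true hidden atoms in which all tests have width at most $W$. It suffices to show that $W\ge w-O(w(\log\log w)^2/\log w)$.

Let $\eta=(r-2a-4k)/4$ and $h=\lceil n^{a+\eta}\rceil$. Let $N$ be the power of two with $n^{2a+3\eta}\le N<2n^{2a+3\eta}$, and let $v=w-\log N-1$.

*From tests to circuits.* The hidden predicates of $\Delta_n$ have $n^{O(1)}$ ground atoms in total. So they have at most $2^{O(n^a\log n)}\le2^h$ interpretations $z$ with at most $n^a$ true atoms.

For each such $z$, each test $\forall\mathbf u(\mathbf u\le\mathbf\Lambda\to H(\mathbf u))$ in $\Delta_n$, and each code of Lemma 4, consider the following circuit reading $I$. It computes $\mathbf\Lambda$ in $(I,z)$, viewed as a set of ground $\mathbf u$-atoms, and decodes a subset $U$. It accepts if the flag is raised or $H(U)$ is false. By (C1), the circuit is small.

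Let $\Psi_z$ be the OR of these circuits over all tests and codes. It is a $\tau$-disjunction with
$$\tau=W+O(w/\log^2n).$$
If $\Psi_z(I)=0$, then $(I,z)$ satisfies every test by Lemma 4(b), so $I$ is stable. Conversely, if $I$ is stable, then the assumed certificate $z$ has $\Psi_z(I)=0$ by Lemma 4(a).

*From tables to inputs.* We use saturation (Eiter and Gottlob 1995). Divide the $w$ output atoms into $v$ atoms representing an assignment $y$, another $\log N$ atoms representing an index $j\in[N]$, and one atom $\mathit{sat}$. Given tables $x_1,\dots,x_N$, consider the program with the following rules.

- For each output atom $q$, it has the rule $q\leftarrow\mathit{sat}$.
- For each $j$ and each cell $(i,\alpha)$ with $x_j(i,\alpha)=0$, take the partial assignment saying that the index is $j$ and $y|_{A_i}=\alpha$. The program has the rule whose body consists of the atoms this makes true, and whose head consists of $\mathit{sat}$ and the atoms this makes false.

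There are at most $w+4Nv^4\le n^r$ potential rules. Name them by distinct $r$-tuples, and interpret $\mathit{head}_i$ and $\mathit{body}_i$ accordingly. Let $\mathit{rule}$ select the rules that are present, and make all output atoms true. In the resulting interpretation $I$, the value of each ground atom is a constant or the negation of one table bit.

All heads are nonempty, so $I$ satisfies $D$. A proper subset of the output atoms is a model of the program iff it omits $\mathit{sat}$ and represents a pair $(j,y)$ such that $x_j$ equals 1 on $Z(y)$. Hence $I$ is stable iff none of the tables is solvable.

*The bound.* If $\tau>v$, the required inequality already holds. Otherwise substitute $I$ into the $\Psi_z$. Since $v\le h$ and $N\ge40\lambda h^2$ for large $n$, Proposition 1 gives a filter. Proposition 2 then gives $\tau\ge v-O(v(\log\log v)^2/\log v)$. The claim follows from $v=w-O(\log n)$ and the value of $\tau$. ∎

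### *A.6 Proof of Corollaries 1 and 2*

Suppose that a module has a bounded number of outputs, none of arity above $k$ and fewer than $m$ of arity $k$. Then its width is at most $(m-1)n^k+O(n^{k-1})$, which is eventually below the bound of Theorem 2.

For Corollary 1, replace the elementary modules with tests of width 0. There are $O(n^a)$ hidden atoms. Apply Theorem 2 with $a+1/4$ in place of $a$, which is allowed because $r\ge2a+4k+1$.

For Corollary 2, the module for $B$ imposes no condition and can be omitted. The remaining $j+1$ modules have sentences and output lists of bounded length. They form a decomposition with $O(n^{k+b})$ hidden atoms. Apply Theorem 2 with $a=k+b+1/4$. ∎

### *A.7 Proof of Theorem 3*

Given $I$, form a set $\Gamma$ of clauses over the $w$ output atoms. It consists of the rules of the described program, the clause $\neg q$ for each atom $q$ false in $I$, and the clause saying that some atom true in $I$ is false. A model $I$ of $D$ is stable iff $\Gamma$ is unsatisfiable.

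The following lemma adapts the coding of Paturi et al. (1999). Long clauses are handled separately, in the spirit of (Schuler 2005).

*Lemma 5*
There is a small circuit that reads $I$ and a string of length $w-\Omega(w/\log w)$ and outputs an assignment, such that, if $\Gamma$ is satisfiable, then some string yields a model of $\Gamma$.

*Proof*
Choose $\nu=\Theta(\log n)$ so that $\nu$ bits can name any atom, any potential clause, or a blank. Let $y$ be a minimal model of $\Gamma$. The first bit of the string selects one of two formats, and the string is padded to a common length.

*Case 1: $y$ has at most $w/8$ true atoms.* Divide the atoms into groups of at most four, and use $\lceil w/4\rceil$ bits to mark the groups that contain a true atom. These groups contain at most $w/2$ atoms, whose values we supply by Lemma 4. The length is $3w/4+o(w)$.

*Case 2: $y$ has more than $w/8$ true atoms.* By minimality, each true atom $q$ has a clause $K_q$ that becomes false when $q$ is made false. The names of $q$ and $K_q$ determine $y$ on all atoms of $K_q$.

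Put $\kappa=\lfloor w/(600\nu^2)\rfloor$. Repeatedly pick a clause $K_q$ with at least $3\nu$ atoms outside the clauses already picked. Stop after $\kappa$ picks, or when no such clause remains. Let $B$ be the set of atoms in the picked clauses. Then $2\kappa\nu$ bits determine $B$ and $y|_B$.

Identify the atoms with distinct elements of $\mathrm{GF}(2^\nu)$. Fix a subset $T$ of this field whose density $\pi$ satisfies $1/(12\nu)<\pi\le1/(6\nu)$. For field elements $\alpha,\beta$, put
$$R=\{q\notin B:\alpha q+\beta\in T\}.$$
Call $q\in R$ *forced* if some clause of $\Gamma$ contains $q$ positively, and all its other literals involve atoms outside $R$ and are false in $y$. Forced atoms are true in $y$. Let $f$ be their number.

We claim that $|B|+f\ge3\kappa\nu$ for some $\alpha,\beta$. This is clear if $\kappa$ clauses were picked. Otherwise every $K_q$ has fewer than $3\nu$ atoms outside $B$. For random $\alpha,\beta$, the events $q\in R$ are pairwise independent. So each true atom outside $B$ is forced with probability at least $\pi-3\nu\pi^2\ge\pi/2$. For some $\alpha,\beta$, therefore,
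$$|B|+f\ \ge\ |B|+\frac\pi2\Big(\frac w8-|B|\Big)\ \ge\ \frac{\pi w}{16}\ \ge\ 3\kappa\nu .$$

The string contains the names, the elements $\alpha,\beta$, and a code of Lemma 4 with $W=w-3\kappa\nu$. The positions for that lemma are two consecutive copies of the atoms. The set $\Lambda$ consists of the first copies of the atoms outside $B\cup R$ and the second copies of the unforced atoms of $R$. Thus $|\Lambda|\le W$.

The circuit first computes $B$, $y|_B$ and $R$. Any function of $O(\log n)$ bits has a small circuit, so the names and the field operations cause no difficulty. By Lemma 4(c), it can next recover $y$ outside $R$ without knowing the second part of $\Lambda$. It then finds the forced atoms, and decodes again to obtain the rest of $y$. The length of the string is
$$2\kappa\nu+(w-3\kappa\nu)+O(w/\log^2n)=w-\Omega(w/\log w).\qquad∎$$

We now build the modules. Let $\mathit{slot}$ be a fixed predicate of arity $k+1$ that has one more tuple than the length of the strings in Lemma 5. A relation $u\le\mathit{slot}$ represents a string by its values on all but the last tuple. Every string is then represented by some $u<\mathit{slot}$. By (C1), there is a first-order sentence $\chi(u)$, with fixed predicates, saying that the string represented by $u$ does not yield a model of $\Gamma$. Write $\chi$ in negation normal form.

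Let $\mathit{code}$ be a hidden predicate of arity $k+1$, and let $\mathit{All}$ be $\forall\mathbf z(\mathit{slot}(\mathbf z)\to\mathit{code}(\mathbf z))$. Obtain $\chi'$ from $\chi$ by replacing each literal $u(\mathbf t)$ with $\mathit{code}(\mathbf t)$ and each literal $\neg u(\mathbf t)$ with $\mathit{code}(\mathbf t)\to\mathit{All}$. Let $G$ be
$$\neg\neg\mathit{All}\ \wedge\ \neg\exists\mathbf z(\mathit{code}(\mathbf z)\wedge\neg\mathit{slot}(\mathbf z))\ \wedge\ (\chi'\to\mathit{All}).$$

Classically, $G$ says that $\mathit{code}=\mathit{slot}$. In such a model, take $u<\mathit{code}$. Then $\mathit{All}^*(u)$ is false, so $(\mathit{code}(\mathbf t)\to\mathit{All})^*$ is equivalent to $\neg u(\mathbf t)$. Thus $(\chi')^*$ is equivalent to $\chi(u)$, and $G^*(u)$ is equivalent to $\neg\chi(u)$. By Lemma 5, $\mathrm{SM}[G;\mathit{code}]$ holds iff $\mathit{code}=\mathit{slot}$ and $\Gamma$ is unsatisfiable.

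The first module has the outputs $p_1,\dots,p_m$ and the sentence
$$\neg\neg D\wedge\bigwedge_i\forall\mathbf x(p_i(\mathbf x)\vee\neg p_i(\mathbf x)).$$
Its stable models are the models of $D$, so it is elementary. The second module has the sentence $G$ and the single output $\mathit{code}$.

The first sentence does not contain $\mathit{code}$, the second is negative on $p_1,\dots,p_m$, and no edge of the dependency graph leaves any $p_i$. So the modules are joinable, and by Theorem 1 their join represents $\mathbf D$. The number of true $\mathit{code}$ atoms is $w-\Omega(w/\log w)$. ∎
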